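# On the empirical Bayes estimation of the domain of analyticity in the Gaussian model

Claude

*Autonomous unpublished manuscript*

A periodic Gaussian signal, whose covariance is the Szegő kernel of an unknown domain $\{x+iy:|y|<a(x)\}$, is observed on the real axis in white noise of level $\epsilon$. This is the maximal domain of analyticity of the signal. A constant $a$ gives a stationary process with exponentially decreasing spectrum.

For positive $a$ with three square integrable derivatives, we show that the model is locally asymptotically normal with effective sample size $\log^3(1/\epsilon)$. The Fisher information is local on the boundary and is given by the cube of the gradient of the harmonic measure. We find the exact asymptotics of the local minimax $L_2$-risk of estimating $a$ over Sobolev balls of every order $s\ge3$. It is attained by a single estimator, which needs only a lower bound on $a$ and an upper bound on its Sobolev norm of order three. With the same information, the empirical Bayes Wiener filter asymptotically attains the Bayes risk at every point of the complex domain. On the real axis its excess risk is $o(\epsilon^2)$.

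Key words: analytic continuation, empirical Bayes approach, Gaussian analytic function, natural boundary, Pinsker constant, Wiener filter.

2020 Mathematics Subject Classification: Primary 62G05, 62C12; Secondary 62M20, 30B20.

## 1 Introduction

Let a real $2\pi$-periodic signal $f$ be observed in white noise,

$$X=f+\epsilon\,\xi, \tag{1}$$

where $\xi$ is the standard white noise on $L_2=L_2([0,2\pi],dx/2\pi)$ and $\epsilon\to0$. Throughout, $L=\log(1/\epsilon)$.

Belitser and Levit (2003) studied the sequence version of (1) for a stationary Gaussian signal with spectrum $e^{-2a|k|}$ and unknown $a>0$. They estimated $a$ from the marginal likelihood and showed that a slightly undersmoothed plug-in filter asymptotically attains the risk of the Wiener filter. Their parameter has a geometric meaning: the signal is analytic in the strip $|\mathrm{Im}\,z|<a$ and in no larger domain. They stressed that the strip can be estimated consistently, which is in general impossible for a deterministic signal. Their error bounds are of order $1/L$ from below and $\log L/L$ from above, and they expected that the first could be improved to $L^{-3/2}$.

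The domain of analyticity of a nonstationary signal need not be a strip. We ask how accurately the whole domain can be recovered from one noisy real trajectory, and whether one can filter as if it were known. We therefore replace the number $a$ by a positive $2\pi$-periodic function and take for $f$ the canonical Gaussian analytic function of

$$\Omega_a=\{x+iy:\ |y|<a(x)\}. \tag{2}$$

The boundary lies at a positive distance from the observations, and analytic continuation is exponentially unstable. Nevertheless, the problem behaves like a *direct* regression problem for $a$ with $L^3$ observations. Theorem 1 gives local asymptotic normality with an explicit information. Theorem 2 gives the minimax rate $L^{-3s/(2s+1)}$ for boundaries of Sobolev smoothness $s\ge3$, with the exact local constant, attained without knowledge of $s$. This error is $o(1/L)$, and Theorem 3 deduces that the plug-in Wiener filter is asymptotically Bayes even for analytic continuation. All three theorems assume that $a$ has three square integrable derivatives, and all risks are averaged over the Gaussian signal.

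Adaptive filtering with a scalar smoothness parameter and a polynomially decreasing spectrum was studied by Belitser and Enikeeva (2008) and Babenko and Belitser (2011). In the minimax setting, Efromovich (1998) showed that not knowing the region of analyticity costs the sharp pointwise constant. Likelihood estimation of finitely many parameters of an analytic covariance on a bounded window is treated by Xu and Stein (2017) and Qaqish, Banerjee and Li (2026).

Our signal is a stationary process under an unknown change of time. Such models go back to Sampson and Guttorp (1992), and Anderes and Chatterjee (2009) estimate the deformation from quadratic variations of a field of finite smoothness. Power laws for the error of analytic continuation in a known domain are studied by Grabovsky and Hovsepyan (2020). We know of no earlier rates, or information bounds, for a domain of analyticity of unknown shape.

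The statistical tools are classical. They are penalized likelihood as in Barron and Cover (1991), Le Cam's one-step correction, the block shrinkage of Efromovich and Pinsker (1984), and the van Trees proof of the bound of Pinsker (1980), as in Belitser and Levit (1995). For local and heteroscedastic forms of that bound see Golubev (1991) and Efromovich and Pinsker (1996). What makes them applicable here is a factorized Hadamard-type formula for the derivative of the covariance (Lemma 2), together with a separation bound for arbitrary pairs of domains in our class (Lemma 4).

## 2 Main results

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2$, and $h_k$, $k\in\mathbb Z$, for the Fourier coefficients of $h$. Put

$$\|h\|_s^2=\sum_k(1+k^2)^s|h_k|^2,\qquad |h|_s^2=\sum_k|k|^{2s}|h_k|^2 .$$

Let $W^s$ be the space of real periodic functions with $\|h\|_s<\infty$. For a fixed $R>1$ let

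$$\mathcal A=\mathcal A_R=\{a\in W^3:\ \min a\ge 1/R,\ \|a\|_3\le R\}.$$

Unless stated otherwise, the positive constants $c,C$ depend only on $R$, and inequalities are asserted for $\epsilon<\epsilon_0(R)$.

We first describe the prior. Let $u=u_a$ be the periodic harmonic function in $\Omega_a$ equal to $1$ on the upper boundary and to $-1$ on the lower one. Let $1/\gamma$, $\gamma=\gamma_a$, be the mean of $\partial_yu$ over the real axis. The holomorphic function $\phi=\phi_a$ with $\mathrm{Im}\,\phi=\gamma u$ and $\phi(0)=0$ maps $\Omega_a$ conformally onto the strip $|\mathrm{Im}\,w|<\gamma$. It is real on the real axis, and $\phi(z+2\pi)=\phi(z)+2\pi$. Put

$$E_k=\sqrt{\phi'}\,e^{ik\phi},\qquad \sigma_k^2=\frac1{2\cosh 2\gamma k},\qquad d_k^2=\sigma_k^2+\epsilon^2,\qquad N=\frac L\gamma . \tag{3}$$

By a change of variable, the $E_k$ form an orthonormal basis of $L_2$. In the same way, the $\sigma_kE_k$ form an orthonormal basis of the Hardy space $\mathcal H_a$ of periodic holomorphic functions. Its squared norm is $(2\pi)^{-1}\int|F|^2|dz|$, the integral being taken over one period of both boundary curves. The signal is

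$$f(z)=\sum_k\sigma_k\,\xi_k'\,E_k(z),\qquad z\in\Omega_a, \tag{4}$$

where $\xi'_k$ are the Fourier coefficients of a real white noise independent of $\xi$.

The covariance of $f$ is the reproducing (Szegő) kernel of $\mathcal H_a$. Thus $f$ is the real version of the Gaussian functions of Peres and Virág (2005) and Katori and Shirai (2022). Its variance tends to infinity at the boundary. Hence $f$ is almost surely unbounded near every boundary point and has no continuation beyond $\Omega_a$. For constant $a$ we have $\phi(z)=z$ and $\sigma_k^2=e^{-2a|k|}/(1+e^{-4a|k|})$, so the prior is equivalent to the stationary one discussed above.

Let $P_a$ and $\mathbb E_a$ refer to the model (1), (4). If $a$ is known, the Bayes estimator of $f(z)$ and its quadratic risk are

$$\hat f_a(z)=\sum_k\frac{\sigma_k^2}{d_k^2}\langle X,E_k\rangle E_k(z),\qquad r_\epsilon(a,z)=\epsilon^2\sum_k\frac{\sigma_k^2}{d_k^2}|E_k(z)|^2. \tag{5}$$

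For real $x$ this gives $r_\epsilon(a,x)=2\epsilon^2L\,\partial_yu_a(x)+O(\epsilon^2)$. We set $\hat f_a=0$ outside $\Omega_a$. The marginal log-likelihood relative to pure noise is

$$\ell(a)=\frac12\sum_k\Big\{(\epsilon^{-2}-d_k^{-2})|\langle X,E_k\rangle|^2-\log(d_k^2/\epsilon^2)\Big\}.$$

Finally, define

$$I_a(x)=\frac43\,\frac{|\nabla u_a(x+ia(x))|^3}{\sqrt{1+a'(x)^2}},\qquad V(a)=\frac1{2\pi}\int_0^{2\pi}\frac{dx}{I_a(x)} . \tag{6}$$

**Theorem 1.** *Let $a,g\in W^3$ and $a>0$. Under $P_a$, as $\epsilon\to0$,*

$$\ell(a+L^{-3/2}g)-\ell(a)=Z_\epsilon(g)-\tfrac12\langle I_ag,g\rangle+o_P(1),$$

*where $Z_\epsilon(g)$ is linear in $g$ and converges in law to the centered normal distribution with variance $\langle I_ag,g\rangle$.*

We construct the estimator in three steps. For $a\in\mathcal A$ put

$$J(a)=\min\Big\{j\ge1:\ L^3\sum_{|k|>j}|a_k|^2\le j\Big\}\le CL^{3/7}. \tag{7}$$

For $1\le j\le L$ let $\mathcal N_j$ be a maximal subset of $\{a\in\mathcal A:J(a)\le j\}$ with pairwise $L_2$-distances greater than $3\sqrt jL^{-3/2}$. The projections of its points on the frequencies $|k|\le j$ are $L^{-3/2}$-separated, so $|\mathcal N_j|\le L^{5j}$. For $b\in\mathcal N=\bigcup_j\mathcal N_j$ let $j(b)$ be the least $j$ with $b\in\mathcal N_j$. The *empirical Bayes boundary* $\tilde a$ is a maximizer over $\mathcal N$ of

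$$\ell(b)-48\,j(b)\log L .$$

The second step is one scoring iteration,

$$a^*=\tilde a+\frac{\nabla\ell(\tilde a)}{L^3I_{\tilde a}}, \tag{8}$$

where $\nabla\ell$ is the $L_2$-gradient, given by (16) below.

The third step is shrinkage. Put $\eta=1/\log L$ and $k_i=(\log L)^{10}(1+\eta)^i$. Consider the blocks $\{|k|\le k_0\}$ and $\{k_{i-1}<|k|\le k_i\}$, $i\ge1$, with $k_i\le L^{4/9}$. A subscript $B$ denotes projection on the frequencies of the block $B$. Let $\hat a$ be the $L_2$-projection on the closed convex set $\mathcal A$ of

$$\sum_B\Big(1-\frac{\hat T_B}{\|a^*_B\|^2}\Big)_+a^*_B,\qquad \hat T_B=(1+5\eta)|B|\,V(\tilde a)L^{-3}.$$

Both $\tilde a$ and $\hat a$ depend only on $X$, $\epsilon$ and $R$. The next theorem is our main result.

**Theorem 2.** *Let $s\ge3$, $Q>0$, and let $a^\circ\in W^s$ be positive. Let $\kappa_\epsilon\to0$ with $\kappa_\epsilon\ge1/L$, and put $\mathcal U=\{a:|a-a^\circ|_s^2\le Q,\ \|a-a^\circ\|\le\kappa_\epsilon\}$. Then, with the infimum taken over all estimators,*

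$$\inf_{\bar a}\sup_{a\in\mathcal U}\mathbb E_a\|\bar a-a\|^2=(1+o(1))\Delta_\epsilon,\qquad
\Delta_\epsilon=\big((2s+1)Q\big)^{\frac1{2s+1}}\Big(\frac{2s\,V(a^\circ)}{(s+1)L^3}\Big)^{\frac{2s}{2s+1}} . \tag{9}$$

*If $R$ is so large that $\mathcal U\subset\mathcal A_R$ for small $\epsilon$, then $\hat a$ attains this bound.*

For filtering, the first step is enough.

**Theorem 3.** *Let $0<\beta\le1/R$. There is $C=C(R,\beta)$ such that, for $\epsilon<\epsilon_0(R,\beta)$, all $a\in\mathcal A_R$ and all $z=x+iy$ with $|y|\le a(x)-\beta$,*

$$0\le\mathbb E_a|\hat f_{\tilde a}(z)-f(z)|^2-r_\epsilon(a,z)\le C\,\epsilon^{2-2|u_a(z)|}\,\frac{J(a)^2\log^2L}{L}.$$

*Uniformly in such $a$ and $z$, the right side is $o(r_\epsilon(a,z))$, and for real $z$ it is $o(\epsilon^2)$.*

**Remark 1.** The order $L^3$ is easy to see for a strip. About $2N$ coefficients exceed the noise level, and the $k$-th carries information close to $2k^2$. It is less evident that an oscillating displacement of the boundary is as visible as a constant one. By (12) below, a displacement of frequency $m$ changes $\phi$ on the real axis only by a fraction of order $e^{-\gamma|m|}$ of its size. This factor cancels in the score, because the displacement couples coefficients whose standard deviations differ by a factor of order $e^{\gamma|m|}$.

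**Remark 2.** For constant $a$ we have $J(a)=1$. Lemma 5 then gives $\|\tilde a-a\|=O_P(L^{-3/2}\sqrt{\log L})$, although $\tilde a$ does not know that $a$ is constant. By Theorem 1, under- and oversmoothing are symmetric on the scale $L^{-3/2}$. Theorem 3 needs no undersmoothing correction: on the real axis the unknown function $a$ costs less than one superfluous Fourier coefficient.

**Remark 3.** We do not claim that the restriction $s\ge3$, or the order of the excess risk in Theorem 3, is the best possible. The search over $\mathcal N$ is finite, but it is not meant as a practical algorithm.

## 3 Technical lemmas

For $a,b\in\mathcal A$ we write $h=b-a$ and $\delta=\|h\|_\infty$. A subscript $t\in[0,1]$ refers to the boundary $a+th\in\mathcal A$, and a dot denotes differentiation in $t$. Put $[g]=\|g\|+L^{-1/2}\|g\|_1$. Interpolation and Carlson's inequality $\sum|g_k|\le C(\|g\|\|g\|_1)^{1/2}$ give

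$$\|h\|_1\le C\|h\|^{2/3},\qquad \delta\le C\|h\|^{5/6},\qquad [h]\le C\max(\|h\|,L^{-3/2}). \tag{10}$$

The set $\mathcal A$ is bounded in $C^{2,1/2}$. By the Schauder estimates and Hopf's lemma (Gilbarg and Trudinger (2001), Chapters 3 and 6), $u_a$ is uniformly bounded in $C^{2,1/2}(\bar\Omega_a)$ and $\partial_yu_a\ge c$ on the boundary. By the maximum principle, the last inequality holds everywhere. Hence

$$c\le\gamma\le C,\qquad \mathrm{Re}\,\phi'\ge c,\qquad |\phi'|+|\phi''|\le C\quad\text{on }\bar\Omega_a .$$

After the substitution $(x,y)\mapsto x+iy(a+th)(x)$, the function $u_t$ solves a Dirichlet problem on a fixed strip, with coefficients depending smoothly on $t$. It is therefore smooth in $t$ with values in $C^{2,1/2}$. This justifies differentiating $\phi_t$ in $t$ up to the boundary.

Let $\theta(x)=\theta_a(x)=\mathrm{Re}\,\phi(x+ia(x))$. On the upper boundary $\phi'=\theta'/(1+ia')$, so

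$$I_a=\frac{4\,\theta'^3}{3\gamma^3(1+a'^2)^2}.$$

In particular, $I_a$ and $1/I_a$ are bounded in $C^1$. Define $\mathcal T_a$ by $(\mathcal T_ag)\circ\theta=g\,\theta'/(1+a'^2)$. This operator is bounded in $L_2$, $L_\infty$ and $W^1$, and

$$\frac4{3\gamma^3}\langle\mathcal T_ag,\mathcal T_a\tilde g\rangle=\langle I_ag,\tilde g\rangle . \tag{11}$$

Let $U_a:\ell_2\to L_2$ be the unitary map $(x_k)\mapsto\sum x_kE_k$.

**Lemma 1.** *Put $n=\mathcal T_th$ and $v=\dot\phi_t\circ\phi_t^{-1}=\sum v_me^{imw}$. Then*

$$\dot\gamma=n_0,\qquad iv_m=-\frac{n_m}{\sinh\gamma m}\quad(m\ne0),\qquad \dot E_k=\sum_j\frac{j+k}2\,iv_{j-k}E_j . \tag{12}$$

*Moreover, $|\gamma_b-\gamma_a|\le C\|h\|$, $\|I_b-I_a\|_\infty\le C\|h\|^{5/12}$, and*

$$\|(\mathcal T_b-\mathcal T_a)g\|\le C\|h\|^{5/12}\|g\|+C\|h\|^{5/6}\|g\|_1,\qquad
\|(U_b-U_a)x\|^2\le C\|h\|^2\sum_k(1+k^2)|x_k|^2 .$$

*Proof.* The function $v$ is periodic, real on the real axis, and $v(0)=0$. Differentiating $\mathrm{Im}\,\phi_t(x+i(a+th)(x))=\gamma_t$ gives $\mathrm{Im}\,v(\theta+i\gamma)=\dot\gamma-n(\theta)$. The $m$-th Fourier coefficient of the left side is $iv_m\sinh\gamma m$, which proves the first two formulas. The third follows from $\dot E_k=((\tfrac12v'+ikv)\circ\phi)E_k$.

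By (12), $|\dot\gamma|\le C\|h\|$, and $|v|+|v'|\le C\|h\|$ on the real axis. Integration in $t$ gives the bounds for $\gamma$ and $U$.

On the closed strip, $|v|\le C\sum|n_m|\le C\|h\|^{5/6}$ by Carlson's inequality and (10). Since $\dot\theta=\mathrm{Re}\,v(\theta+i\gamma)-h\,\mathrm{Im}\,\phi'$, we get $\|\theta_b-\theta_a\|_\infty\le C\|h\|^{5/6}$. The same bound holds for the inverse maps. Interpolation with the $C^2$ bounds gives

$$\|\theta_b'-\theta_a'\|_\infty+\|h'\|_\infty\le C\|h\|^{5/12}.$$

This controls $I_b-I_a$ and the change of the multiplier in $\mathcal T$. For the change of the argument, use

$$|G\circ\theta_b^{-1}-G\circ\theta_a^{-1}|\le\int_{|r|\le C\|h\|^{5/6}}|G'(\theta_a^{-1}+r)|\,dr$$

with $G=g\theta_a'/(1+a'^2)$, and apply Minkowski's inequality. □

The covariance operator of $X$ is $\Sigma_a=U_a\,\mathrm{diag}(d_k^2)\,U_a^*$. Put $S_a=\Sigma_a^{1/2}$. The eigenvalues of $\Sigma_t-\epsilon^2$ and $S_t-\epsilon$ decrease exponentially, so both operators are continuously differentiable in $t$ in the trace norm. Let $p_k=e^{\gamma k}\sigma_k^2/d_k$, and for a bounded real function $g$ define

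$$M_a[g]=U_a\,\Gamma(\gamma_a,\mathcal T_ag)\,U_a^*,\qquad
\Gamma_{jk}(\gamma,n)=-(j+k)\,n_{j-k}\,(p_jp_k-p_{-j}p_{-k}). \tag{13}$$

This is a real self-adjoint operator of trace class.

**Lemma 2.** *We have $S_t^{-1}\dot\Sigma_tS_t^{-1}=M_t[h]$, and*

$$\|M_a[g]\|_{op}\le CL\|g\|_\infty,\qquad \|M_a[g]\|_{HS}\le CL^{3/2}\|g\|, \tag{14}$$

$$\tfrac12\,\mathrm{tr}\big(M_a[g]M_a[\tilde g]\big)=L^3\Big(\langle I_ag,\tilde g\rangle+O\big(L^{-1/2}\|g\|\,[\tilde g]\big)\Big). \tag{15}$$

*Proof.* By (12), the $(j,k)$ entry of $U^*\dot\Sigma U$ with $j\ne k$ is $\frac{j+k}2\,iv_{j-k}(\sigma_k^2-\sigma_j^2)$. Since

$$\sigma_k^2-\sigma_j^2=4\sigma_j^2\sigma_k^2\,\sinh\gamma(j+k)\,\sinh\gamma(j-k),$$

this entry equals $-2(j+k)n_{j-k}\sigma_j^2\sigma_k^2\sinh\gamma(j+k)$. The diagonal entry $\dot\gamma\,\partial_\gamma\sigma_k^2$ is given by the same expression. Division by $d_jd_k$ yields (13).

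Let $\chi_k$ be the indicator of $0\le k\le N$. From

$$p_k^2=(1+e^{-4\gamma k})^{-1}(1+2\epsilon^2\cosh2\gamma k)^{-1}$$

we get $p_k\le1$ and $|p_k-\chi_k|\le C(e^{-c|k|}+e^{-c|k-N|})$. In particular, $|k|p_k\le CN$. The matrix $\Gamma$ is a sum of four terms, each being the Toeplitz matrix of $n$ multiplied on both sides by diagonal matrices. This gives the first bound in (14).

Next, with $n=\mathcal T_ag$ and $\tilde n=\mathcal T_a\tilde g$, the trace in (15) equals $\sum_mq_mn_m\overline{\tilde n_m}$, where

$$q_m=\sum_{j-k=m}(j+k)^2(p_jp_k-p_{-j}p_{-k})^2 .$$

The sequence being squared is bounded by $CN$, and replacing $p$ by $\chi$ changes it by at most $CN$ in $\ell_1$. Therefore, uniformly in $m$,

$$q_m=\tfrac13\big((2N-|m|)^3-|m|^3\big)\mathbf 1\{|m|\le N\}+O(N^2).$$

Thus $q_m\le CN^3$ and $|q_m-\frac83N^3|\le CN^2(1+|m|)$. Together with (11), this proves the remaining assertions. □

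The derivative of $\ell$ at $b$ in the direction $g$ is consequently

$$\langle\nabla\ell(b),g\rangle=\tfrac12\big\langle M_b[g]S_b^{-1}X,S_b^{-1}X\big\rangle-\tfrac12\,\mathrm{tr}\,M_b[g]. \tag{16}$$

The $p_k$ decrease exponentially, so the right side is almost surely a bounded linear functional of $g\in L_2$. Hence (8) is well defined. The left side of (15) is the covariance of the scores, that is, the Fisher information.

**Lemma 3.** *For all $a,b\in\mathcal A$,*

$$e^{-CL\delta}\Sigma_a\le\Sigma_b\le e^{CL\delta}\Sigma_a. \tag{17}$$

*If $\tau=\delta L\log L+L^{-1/3}\le1$, then*

$$\|S_a^{-1}S_b-\mathrm{Id}\|_{op}\le C\tau,\qquad \|M_b[g]-M_a[g]\|_{HS}\le C\tau L^{3/2}[g], \tag{18}$$

$$\|S_a^{-1}\Sigma_bS_a^{-1}-\mathrm{Id}-M_a[h]\|_{HS}\le C\tau L^{3/2}[h]. \tag{19}$$

*Proof.* By (14), $\pm\dot\Sigma_t\le CL\delta\,\Sigma_t$, which gives (17).

From $\dot SS+S\dot S=\dot\Sigma$, the operator $S_t^{-1}\dot S_t$ has entries $\Gamma_{jk}\,d_k/(d_j+d_k)$ in the basis $E_k$, where $\Gamma=\Gamma(\gamma_t,\mathcal T_th)$. We bound this Schur multiplier by a standard device; cf. Davies (1988). With $l_k=\log d_k\in[-L,0]$,

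$$\frac{d_k}{d_j+d_k}=\frac12+\int_0^\infty\frac{\sin r(l_k-l_j)}{\sinh\pi r}\,dr .$$

Entrywise multiplication by $e^{\pm ir(l_k-l_j)}$ is conjugation by a diagonal unitary matrix within $rL$ of the identity. Multiplication by the sine therefore has norm at most $\min(1,2rL)$. Hence

$$\|S_t^{-1}\dot S_t\|_{op}\le C\log L\,\|\Gamma\|_{op}\le C\tau.$$

Gronwall's inequality for $G_t=S_a^{-1}S_t$ proves the first part of (18).

For the second part, change $n=\mathcal T_ag$, $\gamma$ and $U$ in (13) one at a time. Since $\|h\|\le1/L$, Lemma 1 shows that $n$ changes by at most $CL^{-1/3}[g]$. As $q_m\le CN^3$, this costs at most $C\tau L^{3/2}[g]$. Further, $|\partial_\gamma p_k|\le3|k|p_k$ and

$$\sum_{j-k=m}(1+|j|+|k|)^4p_j^2p_k^2\le CL^5.$$

By Lemma 1, each of the other two changes thus costs at most $C\|h\|L^{5/2}\|g\|\le C\tau L^{3/2}\|g\|$.

Finally, $S_a^{-1}\Sigma_bS_a^{-1}-\mathrm{Id}=\int_0^1G_tM_t[h]G_t^*\,dt$, so (19) follows from (14) and (18). □

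## 4 Estimation of the domain

The expansion (19) applies only to boundaries closer than $1/L$. To bring an estimator into this range we must also separate distant domains. Let $\mu_i$ be the eigenvalues of $S_a^{-1}\Sigma_bS_a^{-1}$, and put

$$D(a,b)=-\log\mathbb E_a e^{(\ell(b)-\ell(a))/2}=\frac12\sum_i\log\cosh\Big(\frac{\log\mu_i}2\Big).$$

This is minus the logarithm of the Hellinger affinity, so it is symmetric in $a$ and $b$. Let $\delta_L=1/(L\log^2L)$.

**Lemma 4.** *Let $a,b\in\mathcal A$.*

*(i) If $\delta\le\delta_L$ and $\|h\|\ge L^{-3/2}$, then $D(a,b)\ge cL^3\|h\|^2$.*

*(ii) If $\delta>\delta_L$, then $D(a,b)\ge L^{4/9}+L^{7/6}\delta$.*

*Proof.* In case (i), $\mu_i\to1$ uniformly by (17), so $D\ge c\sum(\mu_i-1)^2$. Also $\tau\to0$ and $[h]\le C\|h\|$. The assertion follows from (15) and (19).

Next let $\delta_L<\delta\le L^{-3/4}$. Choose $L'<L$ with $\delta_{L'}=\delta$. Then $L'\ge1/(\delta\log^2L)\to\infty$, and $\|h\|\ge c\delta^{6/5}\ge L'^{-3/2}$ by (10). Adding independent white noise to $X$ raises the noise level to $e^{-L'}$ and cannot decrease the affinity. Part (i) at that level gives

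$$D\ge cL'^3\delta^{12/5}\ge c\,\delta^{-3/5}\log^{-6}L\ge cL^{9/20}\log^{-6}L .$$

This implies (ii) in the present range.

It remains to treat $\delta>L^{-3/4}$. We find a large space of functions that are much more costly under $b$ than under $a$. By symmetry, assume $\max(b-a)=\delta$. In the variable $\omega=e^{-iz}$, let $\mathcal D_a$ be the Jordan domain bounded by the image of the upper boundary of $\Omega_a$. Then $\mathcal D_b\subset\mathcal D_{a+\delta}$, and their boundaries touch at a point $\omega_0$.

These curves are uniformly $C^2$. So a disc of fixed radius $r_0$, with some centre $\omega_1$, touches $\mathcal D_{a+\delta}$ from outside at $\omega_0$. Its distance from $\mathcal D_a$ is at least $c\delta$. For some $c_0>0$, the function $\Phi=r_0/(\omega-\omega_1)$ therefore satisfies

$$|\Phi|\le1\ \text{ on }\mathcal D_b,\qquad |\Phi|\le e^{-4c_0\delta}\ \text{ on }\mathcal D_a,\qquad |\Phi(\omega_0)|=1 .$$

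Near $\omega_0$ choose a closed disc $\mathcal D$ of radius $c\delta$ on which $|\Phi|\ge e^{-c_0\delta}$. We take it inside the image of $\Omega_b$, at distance at least $c\delta$ from the boundary.

Put $q=\lceil c_1L\rceil$ and $m=\lfloor c_2L\delta/\log L\rfloor$. Consider $F=\Phi^qP(\omega)$, where $P$ is a polynomial of degree at most $m$ with $\max_{\mathcal D}|P|=1$. Bernstein's growth lemma gives $|P|\le(C/\delta)^m\le e^{c_0q\delta}$ on $\mathcal D_{a+\delta}$, if $c_2$ is small relative to $c_1$. Hence

$$\|S_a^{-1}F\|\le\|F\|_{\mathcal H_a}\le Ce^{-3c_0q\delta},\qquad \|F\|_{\mathcal H_b}\le Ce^{c_0q\delta},\qquad \max_{\mathcal D}|F|\ge e^{-c_0q\delta}.$$

Expand $F$ in the basis $E_k$ belonging to $b$. On $\mathcal D$ we have $|E_k|\le C\sigma_k^{-1}e^{-c\delta|k|}$, and $d_k^2\le3\sigma_k^2$ for $|k|\le N$. Apply the Cauchy–Schwarz inequality separately to $|k|\le N$ and $|k|>N$. This gives

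$$\max_{\mathcal D}|F|\le C\delta^{-1/2}\big(\|S_b^{-1}F\|+e^{-c_3L\delta}\|F\|_{\mathcal H_b}\big),$$

where $c_3$ does not depend on $c_1,c_2$. Take $c_1=c_3/(3c_0)$. Since $L\delta\ge L^{1/4}$, the second term is negligible compared with the left side. We conclude that

$$\|S_b^{-1}F\|\ge e^{c_0q\delta}\|S_a^{-1}F\|$$

on a complex space of dimension $m+1$. By the min–max principle, at least $m+1$ of the $\mu_i$ are at most $e^{-2c_0q\delta}$. Thus $D\ge c(L\delta)^2/\log L$, which implies (ii). □

From now on $a\in\mathcal A$ is the true boundary, $J=J(a)$, $K=J\log L$ and $\rho^2=KL^{-3}$. By (7) and (10), for every fixed $C_1$ and small $\epsilon$,

$$\|b-a\|\le C_1\rho\quad\text{implies}\quad\tau\le L^{-1/18}. \tag{20}$$

Indeed, in that case $\delta\le CL^{-15/14}\log L$. Note also that $K=o(L^{4/9})$.

**Lemma 5.** *There is $C_1=C_1(R)$ such that the set $\mathcal G=\{b\in\mathcal N:j(b)\le C_1J,\ \|b-a\|\le C_1\rho\}$ has the following property. For every $A\ge0$ and $\epsilon<\epsilon_0(R,A)$,*

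$$\sum_{b\in\mathcal N\setminus\mathcal G}e^{AL\|b-a\|_\infty}P_a\{\tilde a=b\}^{1/2}\le L^{-4}.$$

*Also, $|\mathcal G|\le e^{CK}$.*

*Proof.* Choose $b_*\in\mathcal N_J$ with $\|b_*-a\|\le3\sqrt JL^{-3/2}$. For the pair $a,b_*$ the $\mu_i$ tend to one uniformly, and $\sum(\mu_i-1)^2\le CJ$ by (10), (14) and (19). Therefore

$$\mathbb E_ae^{(\ell(a)-\ell(b_*))/2}=\prod_i\mu_i^{1/4}\Big(\frac32-\frac1{2\mu_i}\Big)^{-1/2}\le e^{CJ}.$$

If $\tilde a=b$, then $\ell(b)-\ell(b_*)\ge48(j(b)-J)\log L$. The Markov and Cauchy–Schwarz inequalities give

$$P_a\{\tilde a=b\}\le L^{12(J-j(b))}\,\mathbb E_ae^{(\ell(b)-\ell(b_*))/4}\le e^{CK}L^{-12j(b)}e^{-D(a,b)/2}.$$

Take square roots and recall that $|\mathcal N_j|\le L^{5j}$. By Lemma 4(ii), the terms with $\delta>\delta_L$ contribute at most $\exp(CK-L^{4/9}/4)$.

For the other terms $e^{AL\delta}\le2$. Those with $\|b-a\|>C_1\rho$ contribute at most $2\exp(CK-cC_1^2K)$, by Lemma 4(i). Those with $j(b)>C_1J$ contribute at most $4\exp(CK-C_1K)$. Since $K\ge\log L$, a large $C_1$ gives the assertion. The bound on $|\mathcal G|$ is immediate. □

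The next lemma represents $a^*$ as the true boundary plus a noise that does not involve $\tilde a$. Put

$$\zeta=\frac{\nabla\ell(a)}{L^3I_a},$$

and let $\Pi_k$ be the projection on trigonometric polynomials of degree at most $k$.

**Lemma 6.** *With $P_a$-probability at least $1-2L^{-4}$, we have $\tilde a\in\mathcal G$ and*

$$\|\Pi_k(a^*-a-\zeta)\|^2\le CL^{-1/9}(K+k)L^{-3}\quad\text{for all }1\le k\le L^{4/9}. \tag{21}$$

*Proof.* Fix $b\in\mathcal G$ and a real trigonometric polynomial $\varphi$ of degree at most $k$ with $\|\varphi\|=1$. Then $[\varphi/I_b]\le C$ and $\|\varphi\|_\infty\le C\sqrt k$. The process $Y=S_a^{-1}X$ is a standard white noise. Put

$$G=S_b^{-1}S_a,\qquad \mathcal E=G^*M_b[\varphi/I_b]G-M_a[\varphi/I_a].$$

By (16),

$$\Big\langle\frac{\nabla\ell(b)}{I_b}-\frac{\nabla\ell(a)}{I_a},\varphi\Big\rangle
=\tfrac12\mathrm{tr}\big(M_b[\varphi/I_b](GG^*-\mathrm{Id})\big)+\tfrac12\big(\langle\mathcal EY,Y\rangle-\mathrm{tr}\,\mathcal E\big).$$

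Apply (19) with $a$ and $b$ interchanged, then (15) and (20). The first term on the right equals

$$L^3\langle a-b,\varphi\rangle+O(L^{3-1/18}\rho).$$

By (14), (18) and Lemma 1, $\|\mathcal E\|_{HS}\le CL^{3/2-1/18}$ and $\|\mathcal E\|_{op}\le CL\sqrt k$. Bernstein's inequality for Gaussian quadratic forms states that

$$P\big\{|\langle\mathcal EY,Y\rangle-\mathrm{tr}\,\mathcal E|>2\|\mathcal E\|_{HS}\sqrt x+2\|\mathcal E\|_{op}\,x\big\}\le2e^{-x}.$$

Take $x=C_2(K+k)$. Since $kx/L\le CL^{-1/9}$, the threshold is at most $CL^{3/2-1/18}\sqrt{K+k}$.

For large $C_2$, the exceptional probabilities sum to at most $L^{-4}$ over all $k$, all $b\in\mathcal G$, and all $\varphi$ in a $\frac12$-net of the unit sphere with at most $5^{2k+1}$ points. By Lemma 5, $P_a\{\tilde a\notin\mathcal G\}\le L^{-4}$. Outside these events put $b=\tilde a$ and use (8) and linearity in $\varphi$. □

## 5 Proofs of the main theorems

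*Proof of Theorem 1.* Take $R$ so large that $a$ and $b=a+L^{-3/2}g$ lie in $\mathcal A_R$. Put $T=S_a^{-1}\Sigma_bS_a^{-1}-\mathrm{Id}$ and $Y=S_a^{-1}X$. By (17), (19) and (15),

$$\|T\|_{op}\to0,\qquad \|T-L^{-3/2}M_a[g]\|_{HS}\to0,\qquad \tfrac12\|T\|_{HS}^2\to\langle I_ag,g\rangle .$$

Hence

$$\begin{aligned}
\ell(b)-\ell(a)&=\tfrac12\langle T(\mathrm{Id}+T)^{-1}Y,Y\rangle-\tfrac12\log\det(\mathrm{Id}+T)\\
&=\tfrac12\big(\langle TY,Y\rangle-\mathrm{tr}\,T\big)-\tfrac14\|T\|_{HS}^2+o_P(1).
\end{aligned}$$

The first term in the last line differs by $o_P(1)$ from $Z_\epsilon(g)=L^{-3/2}\langle\nabla\ell(a),g\rangle$. In an eigenbasis of $T$ it is a sum of independent centered $\chi_1^2$ variables with uniformly small weights. Lindeberg's theorem completes the proof. □

*Proof of Theorem 2.* Here constants may also depend on $s,Q,a^\circ$. Put $V=V(a^\circ)$ and define $J_*$ by

$$J_*^{2s+1}=\frac{(s+1)(2s+1)QL^3}{2sV}.$$

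Then $J_*\le CL^{3/7}$ and

$$\Delta_\epsilon=\frac{2s}{s+1}\,\frac{VJ_*}{L^3}=(2s+1)QJ_*^{-2s}. \tag{22}$$

*Upper bound.* Let $a\in\mathcal A$. For a block $B$ put $\alpha_B=\|a_B\|^2$ and $T_B=|B|V(a)L^{-3}$.

We first show that the noise in each block is concentrated. Let $\varphi_i$ be the real trigonometric basis of $B$, and $\zeta_i=\langle\zeta,\varphi_i\rangle$. Since $\sum\varphi_i^2\equiv|B|$, (15) gives $\mathbb E_a\|\zeta_B\|^2=T_B(1+O(L^{-1/2}))$. By (14), the covariance matrix of the $\zeta_i$ has norm at most $CL^{-3}$. Each joint fourth cumulant is $L^{-12}$ times a fixed linear combination of traces of products of four operators $M_a[\varphi_i/I_a]$. By (14) it is $O(L^{-7})$. Thus

$$\mathrm{Var}\,\|\zeta_B\|^2\le C\big(|B|L^{-6}+|B|^2L^{-7}\big)\le\frac{CT_B^2}{|B|},\qquad
\mathrm{Var}\,\langle a_B,\zeta_B\rangle\le\frac{C\alpha_BT_B}{|B|}.$$

A centered Gaussian polynomial of degree at most four exceeds $t$ times its standard deviation with probability at most $Ce^{-c\sqrt t}$ (Janson (1997), Theorem 6.7). Take $t=\log^3L$. There are $O(\log^2L)$ blocks, each with $|B|\ge c\log^9L$. So with probability at least $1-L^{-4}$, for all blocks,

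$$\big|\|\zeta_B\|^2-T_B\big|\le\tfrac12\eta T_B,\qquad |\langle a_B,\zeta_B\rangle|\le\tfrac12\eta\sqrt{\alpha_BT_B}. \tag{23}$$

We work on the intersection of this event with that of Lemma 6. There $(1+4\eta)T_B\le\hat T_B\le(1+6\eta)T_B$, by Lemma 1. The final projection on $\mathcal A$ can only reduce the loss.

Consider first the blocks with $|B|<L^{-1/10}K$. They lie in $|k|\le K$, and shrinkage moves $a_B^*$ by at most $\hat T_B^{1/2}$. By (21) and (23), their total loss is at most $CL^{-1/10}\rho^2\log^2L=o(JL^{-3})$.

For any other block, (21) gives $\|(a^*-a-\zeta)_B\|^2\le CL^{-1/90}T_B$. Hence (23) holds for $a^*-a$ in place of $\zeta$, with $\eta$ in place of $\eta/2$. Drop the subscript $B$ on $\alpha$, $T$ and $\hat T$. Then

$$\big|\|a_B^*\|^2-\alpha-T\big|\le2\eta(\alpha+T).$$

If $\alpha<\eta T$, the block is set to zero, and its loss is $\alpha\le(1+\eta)\alpha T/(\alpha+T)$.

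If $\alpha\ge\eta T$, put $\mu=\min(1,\hat T/\|a^*_B\|^2)$, so that $\mu=(1+O(\eta))T/(\alpha+T)$. The loss is at most $1+2\eta$ times

$$\mu^2\alpha+(1-\mu)^2T=\frac{\alpha T}{\alpha+T}+(\alpha+T)\Big(\mu-\frac T{\alpha+T}\Big)^2\le(1+C\eta)\frac{\alpha T}{\alpha+T}.$$

Outside our event the loss is at most $4R^2$. Consequently, uniformly in $a\in\mathcal A$,

$$\mathbb E_a\|\hat a-a\|^2\le(1+C\eta)\sum_B\frac{\alpha_BT_B}{\alpha_B+T_B}+\sum_{k\notin\bigcup B}|a_k|^2+o(JL^{-3}). \tag{24}$$

Now let $a\in\mathcal U$. Then $J\le CJ_*$, and $V(a)=V+o(1)$ by Lemma 1. Put $\lambda_k=1$ for $|k|\le\sqrt{J_*}$ and $\lambda_k=(1-|k/J_*|^s)_+$ otherwise, and let $\lambda_B=\max_{k\in B}\lambda_k$. We have

$$\frac{\alpha_BT_B}{\alpha_B+T_B}\le(1-\lambda_B)^2\alpha_B+\lambda_B^2T_B.$$

So the two sums in (24) add up to at most

$$\sum_k(1-\lambda_k)^2|a_k|^2+\sum_B\lambda_B^2T_B\le\frac{Q+o(1)}{J_*^{2s}}+(1+o(1))\frac{4s^2}{(s+1)(2s+1)}\,\frac{VJ_*}{L^3}.$$

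Here we used $\sum_{|k|>\sqrt{J_*}}|k|^{2s}|a_k^\circ|^2\to0$. By (22), the right side is $(1+o(1))\Delta_\epsilon$.

*Lower bound.* Fix a small $\beta>0$. Divide the circle into $m$ equal arcs, and let $\bar I_j$ be the maximum of $I_{a^\circ}$ on the $j$-th arc. For a large fixed $m$,

$$(1-\beta)V\le\frac1m\sum_j\frac1{\bar I_j}\le V .$$

For $k\in m\mathbb Z$ with $\beta J_*\le|k|<J_*$, let $\varphi_{jk}$ equal $\sqrt{2m}\cos kx$ (if $k>0$) or $\sqrt{2m}\sin kx$ (if $k<0$) on the $j$-th arc, and zero elsewhere. These functions are orthonormal. Let $\chi$ be a smooth function with $0\le\chi\le1$ that vanishes near the ends of the arcs and equals one on all but a fraction $\beta/2$ of each arc. Then $\langle\chi\varphi_{jk},\varphi_{jk}\rangle\ge1-\beta$.

Take the random boundary $a=a^\circ+h$, where

$$h=\sum_{j,k}\vartheta_{jk}\,\chi\varphi_{jk},\qquad \vartheta_{jk}=t_{jk}Z_{jk},\qquad t_{jk}^2=(1-\beta)\frac{|J_*/k|^s-1}{L^3\bar I_j}.$$

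The $Z_{jk}$ are independent, with a common smooth, symmetric, compactly supported density of variance one and Fisher information at most $1+\beta$. With constants depending also on $\beta$, we always have

$$\|h\|\le|\vartheta|\le CJ_*^{-s},\qquad \|h\|_s\le CJ_*^s|\vartheta|\le C,$$

where $|\vartheta|$ is the Euclidean norm. So all these boundaries lie in one class $\mathcal A_{R'}$, and $\|h\|\le\kappa_\epsilon$.

Since $|\chi\varphi_{jk}|_s\le(1+o(1))|k|^s$, the definition of $J_*$ gives $\mathbb E|h|_s^2\le(1-\beta+o(1))Q$. Moreover, $|h|_s^2$ is a quadratic form in $O(J_*)$ variables $Z_{jk}$ with operator norm $O(1/J_*)$. Its variance tends to zero, so $a\in\mathcal U$ with probability tending to one.

By (15) and Lemma 1, the Fisher information for $\vartheta_{jk}$ is at most $(1+o(1))L^3\bar I_j$, uniformly on the support of the prior. The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for a functional from below by its squared mean derivative, divided by the sum of the mean Fisher information and the information of the prior. Apply it to $\langle a,\varphi_{jk}\rangle$ in the coordinate $\vartheta_{jk}$. For every estimator $\bar a$,

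$$\mathbb E\langle\bar a-a,\varphi_{jk}\rangle^2\ge\frac{(1-\beta)^2}{(1+o(1))L^3\bar I_j+(1+\beta)t_{jk}^{-2}}\ge(1-5\beta)\frac{1-|k/J_*|^s}{L^3\bar I_j}.$$

Summation and (22) give $\mathbb E\|\bar a-a\|^2\ge(1-C_s\beta-o(1))\Delta_\epsilon$, where $C_s$ depends only on $s$.

We may first project $\bar a$ on a ball of radius $CJ_*^{-s}$ around $a^\circ$ that contains the support of the prior. This does not increase the loss there, and the event $a\notin\mathcal U$ then contributes $o(\Delta_\epsilon)$. Letting $\beta\to0$ completes the proof. □

*Proof of Theorem 3.* Constants may now depend on $R$ and $\beta$. Put $W_b=\hat f_b(z)-\hat f_a(z)$. Since $\hat f_a(z)$ is the conditional mean of $f(z)$, the excess risk equals $\mathbb E_a|W_{\tilde a}|^2$. For fixed $b\in\mathcal A$ the variable $W_b$ is centered Gaussian. We claim that

$$\big(\mathbb E_a|W_b|^2\big)^{1/2}\le CL\|h\|\,e^{CL\delta}\,\epsilon^{1-|u_a(z)|}. \tag{25}$$

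Suppose first that $\delta\le\beta/2$. Then $z\in\Omega_{a+th}$ and $|u_t(z)|\le1-c$ for all $t\in[0,1]$. By the maximum principle, $|u_t(z)-u_a(z)|\le C\delta$. On the real axis $\hat f_t=(\mathrm{Id}-\epsilon^2\Sigma_t^{-1})X$. Lemma 2 and analytic continuation therefore give

$$\frac{d}{dt}\hat f_t(z)=\sum_j\frac{\epsilon^2}{d_j}\big(\Gamma\,U_t^*S_t^{-1}X\big)_j\,E_j(z),\qquad \Gamma=\Gamma(\gamma_t,\mathcal T_th).$$

By (17), the covariance of $S_t^{-1}X$ has norm at most $e^{CL\delta}$. Since $p_{\pm j}\le\sigma_j/d_j$, the $j$-th row of $\Gamma$ has $\ell_2$-norm at most $C(L+|j|)\|h\|\sigma_j/d_j$. Finally,

$$\frac{\epsilon\sigma_j}{d_j^2}\le Ce^{-\gamma\,||j|-N|},\qquad |E_j(z)|\le C\epsilon^{-|u_t(z)|}e^{\gamma|u_t(z)|\,||j|-N|}.$$

Minkowski's inequality in $j$ and $t$ now proves (25).

If $\delta>\beta/2$, then $\|h\|\ge c$ by (10), while (5) bounds the left side of (25) by $C\epsilon^{-2}$. So (25) holds in this case too, with a larger constant in the exponent.

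For $b\in\mathcal G$ we have $L\delta\le1$, by (20). The Gaussian maximal inequality, (25) and Lemma 5 give

$$\begin{aligned}
\mathbb E_a|W_{\tilde a}|^2&\le\mathbb E_a\max_{b\in\mathcal G}|W_b|^2+\sum_{b\notin\mathcal G}\big(\mathbb E_a|W_b|^4\big)^{1/2}P_a\{\tilde a=b\}^{1/2}\\
&\le C\epsilon^{2-2|u_a(z)|}\big(KL^2\rho^2+L^{-2}\big)\le C\epsilon^{2-2|u_a(z)|}\,\frac{K^2}L .
\end{aligned}$$

This is the stated bound. By (7), $K^2/L\le CL^{-1/7}\log^2L\to0$. One of the terms $k=\pm\lfloor N\rfloor$ in (5) shows that $r_\epsilon(a,z)\ge c\,\epsilon^{2-2|u_a(z)|}$. Since $u_a=0$ on the real axis, the last assertion follows as well. □

## References

[1] E. Anderes and S. Chatterjee, *Consistent estimates of deformed isotropic Gaussian random fields on the plane*, Ann. Statist., 37 (2009), 2324–2350.

[2] A. Babenko and E. Belitser, *Oracle Wiener filtering of a Gaussian signal*, Theory Stoch. Process., 17(33), no. 2 (2011), 16–24.

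[3] E. N. Belitser and F. N. Enikeeva, *Adaptive filtering of a random signal in Gaussian white noise*, Probl. Peredachi Inf., 44, no. 4 (2008), 39–51.

[4] E. N. Belitser and B. Y. Levit, *On minimax filtering over ellipsoids*, Math. Meth. Statist., 4 (1995), 259–273.

[5] E. Belitser and B. Levit, *On the empirical Bayes approach to adaptive filtering in the Gaussian model*, Math. Meth. Statist., 12 (2003), 131–154.

[6] A. R. Barron and T. M. Cover, *Minimum complexity density estimation*, IEEE Trans. Inform. Theory, 37 (1991), 1034–1054.

[7] E. B. Davies, *Lipschitz continuity of functions of operators in the Schatten classes*, J. London Math. Soc., 37 (1988), 148–157.

[8] S. Efromovich, *On global and pointwise adaptive estimation*, Bernoulli, 4 (1998), 273–282.

[9] S. Y. Efromovich and M. S. Pinsker, *Learning algorithm for nonparametric filtering*, Automat. Remote Control, 11 (1984), 1434–1440.

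[10] S. Efromovich and M. Pinsker, *Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression*, Statist. Sinica, 6 (1996), 925–942.

[11] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

[12] R. D. Gill and B. Y. Levit, *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound*, Bernoulli, 1 (1995), 59–79.

[13] G. K. Golubev, *LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks*, Theory Probab. Appl., 36 (1991), 152–157.

[14] Y. Grabovsky and N. Hovsepyan, *Explicit power laws in analytic continuation problems via reproducing kernel Hilbert spaces*, Inverse Problems, 36 (2020); arXiv:1907.13325.

[15] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge, 1997.

[16] M. Katori and T. Shirai, *Zeros of the i.i.d. Gaussian Laurent series on an annulus: weighted Szegő kernels and permanental-determinantal point processes*, Comm. Math. Phys., 392 (2022), 1099–1151.

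[17] Y. Peres and B. Virág, *Zeros of the i.i.d. Gaussian power series: a conformally invariant determinantal process*, Acta Math., 194 (2005), 1–35.

[18] M. S. Pinsker, *Optimal filtration of square-integrable signals in Gaussian noise*, Problems of Information Transmission, 16 (1980), 120–133.

[19] A. Qaqish, S. Banerjee and D. Li, *Sharp asymptotic theory of maximum likelihood estimation for Gaussian processes with an RBF kernel*, arXiv:2610.10080, 2026.

[20] P. D. Sampson and P. Guttorp, *Nonparametric estimation of nonstationary spatial covariance structure*, J. Amer. Statist. Assoc., 87 (1992), 108–119.

[21] W. Xu and M. L. Stein, *Maximum likelihood estimation for a smooth Gaussian random field model*, SIAM/ASA J. Uncertain. Quantif., 5 (2017), 138–175.
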